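\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\sqloss}{\ell_{\mathrm{sq}}}
\newcommand{\RRonBins}{\mathsf{RR}\text{-}\mathsf{on}\text{-}\mathsf{Bins}}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\Var}{Var}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=2pt}

\title{Tight Output Bounds for Optimal Unbiased Randomizers\\
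with Label Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many outputs an optimal unbiased randomizer needs in regression with label differential privacy (DP). For $k$ input labels, Badanidiyuru et al.\ gave the upper bound $2k$. We show that at every privacy level $\eps$ the exact worst case is $2k-2$ for the squared loss, and $2k-1$ over superlinear convex losses when $k\ge3$. We then show that a public random seed removes the dependence on $k$ at no cost in loss or privacy. Given the seed, the worst-case number of outputs is $(\pi^2e^{\eps})^{1/3}$ for the squared loss and $\pi e^{\eps/2}/\sqrt2$ over superlinear convex losses, in both cases to within an additive $2$. For the squared loss and $\eps\le\ln 2$, we also give the optimal randomizer in closed form.
\end{abstract}

\section{Introduction}\label{sec:intro}

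In label differential privacy (DP) \cite{DMNS06,CH11}, the features of a training example are public and its label is protected. A simple way to train a regression model under this constraint is to pass each label through a local randomizer and fit the model to the results. Ghazi et al.~\cite{GKK23} showed that the randomizer that distorts the labels least is randomized response on bins ($\RRonBins$). Badanidiyuru et al.~\cite{BGK23} then found that better models are obtained when the randomizer is required to be unbiased.

The main structural result of \cite[Theorem 6]{BGK23} states that, for $k$ input labels and a convex loss, an optimal unbiased randomizer needs at most $2k$ output labels. That paper asks for a finer understanding of these randomizers. To our knowledge, no smaller bound has been stated since, and no matching lower bound is known. The bound also grows without limit when a continuous label range is discretized more and more finely.

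In this work, we settle the number of outputs in two senses (Table~\ref{tab:summary}). First, we find the exact worst-case number of output labels for every $k$ and $\eps$. Second, we let the sender and the receiver of the labels share a public seed, and count only the outputs that are possible once the seed is fixed. We call these \emph{messages}. We bound their number independently of $k$, and the bound is tight up to an additive constant. For instance, \cite{BGK23} use the squared loss with $k=401$ on the Criteo dataset, where their theorem allows $802$ outputs. At $\eps=4$, our bound shows that an exactly optimal randomizer can be run with three bits per label.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Loss & Output labels \cite{BGK23} & Output labels (this work) & Messages (this work)\\
\midrule
Convex & $\le 2k$ & exactly $2k-1$ & $\pi e^{\eps/2}/\sqrt2\ \pm2$\\
Squared & $\le 2k$ & exactly $2k-2$ & $(\pi^2e^{\eps})^{1/3}\ \pm2$\\
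\bottomrule
\end{tabular}
\caption{Worst-case size of an optimal unbiased randomizer, for each $\eps>0$. Output labels are counted for fixed $k\ge3$, and messages over all $k$. Convex losses are assumed to be superlinear, since otherwise an optimum may not exist.}
\label{tab:summary}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelims} sets up the problem. Section~\ref{sec:results} states the results and explains the ideas behind them. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelims}

Fix $\eps>0$ and write $c:=e^\eps-1$. An \emph{instance} consists of labels $\gY=\{y_1<\dots<y_k\}\subset\R$ with $k\ge2$, a prior $\gP=(p_1,\dots,p_k)$, and a loss $g:\R\times\gY\to\R$ such that each $g_i:=g(\cdot,y_i)$ is convex. The loss is \emph{superlinear} if $g_i(z)/|z|\to\infty$ as $|z|\to\infty$, for all $i$. The main example is the squared loss $\sqloss(z,y)=\frac12(z-y)^2$.

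\begin{definition}[Feasible randomizer]
A randomizer $\gM=(M_1,\dots,M_k)$ is a tuple of probability measures on $\R$, where $M_i$ is the law of the output on input $y_i$. It is \emph{$\eps$-DP} if $M_i\le e^\eps M_j$ for all $i,j$. It is \emph{unbiased} if each $M_i$ has mean $y_i$, and \emph{feasible} if it has both properties. The \emph{output labels} of an $\eps$-DP randomizer are the points of the common support of the $M_i$.
\end{definition}

\begin{definition}[Noisy label loss; \cite{GKK23,BGK23}]
The \emph{noisy label loss} of $\gM$ is $\gG(\gM;\gP):=\sum_ip_i\int g_i\,dM_i$. A feasible randomizer is \emph{optimal} if it minimizes $\gG$ among all feasible randomizers.
\end{definition}

Adding an affine function to $g_i$ changes $\gG$ by the same constant for all feasible randomizers. Every convex loss can therefore be normalized so that $g_i\ge0=g_i(y_i)$. In particular, the assumption in \cite{BGK23} that the loss is minimized at the true label makes no difference to our upper or lower bounds.

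\begin{definition}[Messages]
A randomizer $\gM$ \emph{can be run with $b$ messages} if it is a mixture $\int\gM^u\,d\lambda(u)$, where $\lambda$ is a probability distribution and each $\gM^u$ is an $\eps$-DP randomizer with at most $b$ output labels.
\end{definition}

The seed $u\sim\lambda$ is drawn independently of the label, and $\eps$-DP holds even against an observer who knows $u$. The sender transmits one of $b$ symbols, from which the receiver recovers a sample of $\gM$. The components $\gM^u$ may be biased.

Finally, $\RRonBins$ \cite{GKK23} is specified by a partition of the labels into $b$ bins and one output for each bin. It returns the output of the true bin with probability $e^\eps/(b+c)$, and each other output with probability $1/(b+c)$.

\section{The Size of Optimal Unbiased Randomizers}\label{sec:results}

Our main result bounds both quantities for a single optimal randomizer.

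\begin{restatable}{theorem}{upperbounds}\label{thm:upper}
Fix $\eps>0$ and an instance with $k$ labels.
\begin{enumerate}
\item If the loss is superlinear, some optimal randomizer has at most $2k-1$ output labels (two if $k=2$) and can be run with at most $\pi e^{\eps/2}/\sqrt2+3/2$ messages.
\item For the squared loss, some optimal randomizer has at most $2k-2$ output labels and can be run with $b$ messages, where $b^3\le\pi^2(e^\eps+b-1)$. In particular, $b<(\pi^2e^\eps)^{1/3}+1$.
\end{enumerate}
For an arbitrary convex loss, feasible randomizers obeying the bounds in \textup{(i)} approach the infimum of $\gG$.
\end{restatable}

The proof works with a dual solution, which assigns a convex function $f_i$ to each label. Label $i$ favors exactly those outputs at which $f_i$ is negative, so it favors a window of consecutive outputs. These windows were found in \cite{BGK23} by a primal argument, and a careful count there already gives $2k-1$. The remaining bounds use the dual solution itself.

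For the squared loss, the dual solution supplies two linear relations among the $2k$ constraints, which leads to $2k-2$. To bound the messages, we cut the windows into a mixture of $\RRonBins$ randomizers and show that no component can have many bins. For the squared loss this is a packing argument on a circle. For general losses it reduces to an inequality on cross-ratios of the outputs. Appendix~\ref{apx:upper} has the details.

\paragraph{A closed form for the squared loss.}
Let $\gP$ have full support and mean $\bar y$. Define $\theta_0<\dots<\theta_k$ in $(0,\pi/2)$ and $\sigma>0$ by
\[
\sin^2\theta_j=\frac{1+c\,(p_1+\dots+p_j)}{e^\eps+1},\qquad
\sigma=\frac{e^\eps+1}{c}\sum_{j=1}^{k-1}(y_{j+1}-y_j)\sin\theta_j\cos\theta_j .
\]

\begin{restatable}{proposition}{closedform}\label{prop:closed}
Suppose that $(e^\eps+1)\sin(\theta_{k-1}-\theta_1)<1$. Then the following randomizer is the unique optimum for the squared loss. Draw $j\in\{1,\dots,k-1\}$ with probability proportional to $(y_{j+1}-y_j)\sin\theta_j\cos\theta_j$, and run $\RRonBins$ with bins $\{y_1,\dots,y_j\}$ and $\{y_{j+1},\dots,y_k\}$ and outputs $\bar y-\sigma\cot\theta_j$ and $\bar y+\sigma\tan\theta_j$. Its noisy label loss is $\frac12(\sigma^2-\Var\gP)$.

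The hypothesis holds for every prior of full support if $\eps\le\ln2$. For any $\eps$, it holds when $p_2+\dots+p_{k-1}$ is small enough.
\end{restatable}

This randomizer is computed with $O(k)$ arithmetic operations and square roots. It needs neither the linear program nor the output grid of \cite{BGK23}. Binary randomized response with a random threshold was used by Park, Yoon and Lee~\cite{PYL26}, who proved it optimal for one particular prior on an interval. We prove the proposition in Appendix~\ref{apx:closed}.

\paragraph{Matching lower bounds.}
Neither count of output labels in Theorem~\ref{thm:upper} can be lowered, at any privacy level.

\begin{restatable}{theorem}{outputlower}\label{thm:outputs}
Let $\eps>0$.
\begin{enumerate}
\item For every $k\ge3$, there is an instance with $k$ labels and a superlinear loss whose unique optimal randomizer has $2k-1$ output labels.
\item For every set of $k\ge2$ labels, there is a prior whose unique optimal randomizer for the squared loss has $2k-2$ output labels.
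\end{enumerate}
\end{restatable}

The counts of messages are tight up to additive constants.

\begin{restatable}{theorem}{messagelower}\label{thm:messages}
Let $\eps>0$.
\begin{enumerate}
\item On some instance with a superlinear loss, every optimal randomizer needs more than $\pi e^{\eps/2}/\sqrt2-2$ messages.
\item On some instance with the squared loss, every optimal randomizer needs more than $(\pi^2e^\eps)^{1/3}-2$ messages.
\item Two messages suffice for optimality on all instances with the squared loss if and only if $\eps\le\ln2$.
\end{enumerate}
\end{restatable}

To obtain hard instances, we build the dual solution first and then choose labels for which it is optimal (Appendix~\ref{apx:lower}).

\paragraph{Existence of an optimum.}
The theorem in \cite{BGK23} is stated for all convex losses. Some growth condition is needed, however, for an optimum to exist. This is the reason for the last sentence of Theorem~\ref{thm:upper}.

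\begin{restatable}{proposition}{nonexistence}\label{prop:none}
For $g(z,y)=|z-y|$, the uniform prior on $\gY=\{-4,3,5\}$ and $\eps=\ln2$, no feasible randomizer is optimal.
\end{restatable}

The proof is in Appendix~\ref{apx:none}.

\section{Related Work}\label{sec:related}

Kairouz, Oh and Viswanath~\cite{KOV16} introduced the staircase mechanisms on which the analysis in \cite{BGK23} is based. Baek, Kim and Chung~\cite{BKC26} write the design of unbiased mechanisms as a cone program, for both worst-case and average variance. For the worst-case variance on $k$ inputs they bound the number of outputs by $3k$, and they study smaller output sets numerically. Park, Yoon and Lee~\cite{PYL26} find the minimax unbiased mechanism on an interval for $\eps\le0.712$, and note that it needs one bit given a public seed. For the squared loss, the dual constraint that we use appears in both of these papers. Our contribution is what it implies about the size of an optimum, for all priors and all $\eps$.

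Without unbiasedness, a single $\RRonBins$ randomizer is optimal \cite{GKK23}. For the squared loss, Kumar and Kargaran~\cite[Lemma 1]{KK26} bound its number of bins by $O(e^{2\eps})$. This does not carry over to our setting, because labels in the same bin would have the same mean output. The scales $e^{\eps/2}$ and $e^{\eps/3}$ are familiar from the step widths of the additive staircase mechanism \cite{GV14}.

Shared randomness has been used to reach exact optimality with little communication in distribution estimation \cite{NPL23}, and has been studied for the same purpose in vector mean estimation \cite{ICO23}. Our notion of messages is close to the decompositions of \cite{NPL23}. The way we cut windows into bins is systematic sampling \cite{Mad49}. Lemma~\ref{lem:cross} is a relative of Tabachnikov's inequalities for centrally symmetric star-shaped polygons \cite{Tab10}, and its proof uses such polygons.

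\section{Conclusion}\label{sec:conclusion}

We have found the exact worst-case number of output labels of an optimal unbiased randomizer. We have also shown that its growth with $k$ can be moved entirely into a public seed, leaving a message of $\frac13\eps\log_2e+O(1)$ bits for the squared loss and $\frac12\eps\log_2e+O(1)$ bits in general.

\paragraph{Limitations and future work.}
Our results concern finite label sets, although the message bounds hold uniformly over all discretizations of an interval. The upper and lower bounds on messages still differ by a small additive constant. The losses in part (i) of Theorems~\ref{thm:outputs} and~\ref{thm:messages} are built for the purpose, so a particular loss may need fewer outputs. It would also be useful to have an algorithm as fast as Proposition~\ref{prop:closed} for all $\eps$.

\begin{thebibliography}{DMNS06}\small
\bibitem[BGK+23]{BGK23} A.~Badanidiyuru, B.~Ghazi, P.~Kamath, R.~Kumar, E.~Leeman, P.~Manurangsi, A.~V. Varadarajan, and C.~Zhang. Optimal unbiased randomizers for regression with label differential privacy. In \emph{NeurIPS}, 2023. arXiv:2312.05659.
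\bibitem[BKC26]{BKC26} I.~Baek, M.~Kim, and Y.~D. Chung. Certifiably optimal mechanisms for numerical data under local differential privacy. arXiv:2510.11116, version of 2026.
\bibitem[CH11]{CH11} K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. In \emph{COLT}, 2011.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[GKK+23]{GKK23} B.~Ghazi, P.~Kamath, R.~Kumar, E.~Leeman, P.~Manurangsi, A.~V. Varadarajan, and C.~Zhang. Regression with label differential privacy. In \emph{ICLR}, 2023. arXiv:2212.06074.
\bibitem[GV14]{GV14} Q.~Geng and P.~Viswanath. The optimal mechanism in differential privacy. In \emph{ISIT}, 2014.
\bibitem[ICO+23]{ICO23} B.~Isik, W.-N. Chen, A.~\"Ozg\"ur, T.~Weissman, and A.~No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. In \emph{NeurIPS}, 2023.
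\bibitem[KK26]{KK26} M.~Kumar and S.~Kargaran. Optimal private learning and prediction from representations. arXiv:2612.17990.
\bibitem[KOV16]{KOV16} P.~Kairouz, S.~Oh, and P.~Viswanath. Extremal mechanisms for local differential privacy. \emph{JMLR}, 17(17):1--51, 2016.
\bibitem[Mad49]{Mad49} W.~G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20:333--354, 1949.
\bibitem[NPL23]{NPL23} S.-H. Nam, H.-Y. Park, and S.-H. Lee. Achieving the exactly optimal privacy-utility trade-off with low communication cost via shared randomness. arXiv:2307.03962.
\bibitem[PYL26]{PYL26} H.-Y. Park, S.-M. Yoon, and S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.
\bibitem[Tab10]{Tab10} S.~Tabachnikov. Variations on R.~Schwartz's inequality for the Schwarzian derivative. arXiv:1006.1339.
\end{thebibliography}

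\appendix

\section{Certificates of Optimality}\label{apx:dual}

Write $[k]=\{1,\dots,k\}$, and let $\phi(x):=\min\{x,e^\eps x\}$, which is concave and strictly increasing. Given convex functions $f=(f_1,\dots,f_k)$ on $\R$, define
\[
Q:=\sum_if_i,\qquad H_S:=Q+c\sum_{i\in S}f_i\quad(S\subseteq[k]),\qquad F:=\sum_i\phi(f_i)=\min_SH_S .
\]
With $S(z):=\{i:f_i(z)<0\}$ we have $F(z)=H_{S(z)}(z)$. We call $f$ a \emph{certificate} if $F\ge0$ on $\R$. It \emph{fits} an instance if $f_i(z)=p_ig_i(z)-\alpha_i-\beta_iz$ for some reals $\alpha_i,\beta_i$.

The \emph{base measure} of an $\eps$-DP randomizer is $\mu:=\min_iM_i$, the minimum being taken over densities. Then $dM_i=s_i\,d\mu$, where $1\le s_i\le e^\eps$ and $\min_is_i=1$. If $f$ is a certificate and the $M_i$ have finite means, then
\[
\slack_f(\gM):=\sum_i\int f_i\,dM_i=\int\sum_is_if_i\,d\mu\ \ge\ \int F\,d\mu\ \ge\ 0 .
\]
We call $\gM$ \emph{tight} for $f$ if its slack is zero. Equivalently, for $\mu$-almost every $z$,
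\begin{equation}\label{eq:tight}
F(z)=0,\qquad s_i(z)=e^\eps\ \text{ if }f_i(z)<0,\qquad s_i(z)=1\ \text{ if }f_i(z)>0 .
\end{equation}
If $f$ fits the instance and $\gM$ is feasible, then
\begin{equation}\label{eq:gap}
\gG(\gM;\gP)=\sum_i(\alpha_i+\beta_iy_i)+\slack_f(\gM).
\end{equation}
So if one feasible randomizer is tight for a fitting certificate, then the optimal randomizers are exactly the feasible tight ones.

In the next two proofs we normalize the loss to be nonnegative.

\begin{lemma}\label{lem:limit}
Let the loss be superlinear, and let $\gM^{(n)}$ be feasible with $\gG(\gM^{(n)};\gP)$ bounded. Then a subsequence converges weakly to a feasible $\gM$ with $\gG(\gM;\gP)\le\liminf_n\gG(\gM^{(n)};\gP)$. The following properties pass to the limit: having at most $N$ output labels, and being a mixture of at most $k$ $\eps$-DP randomizers with at most $b$ output labels each.
\end{lemma}

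\begin{proof}
Pick $i$ with $p_i>0$. By superlinearity, $|z|$ is uniformly integrable under the measures $M_i^{(n)}$. By $\eps$-DP the same holds for every other label. Hence a subsequence realizing the $\liminf$ has a weakly convergent subsequence, and the means converge. The inequalities $M_i\le e^\eps M_j$ survive weak limits, and $\gG$ is lower semicontinuous because the $g_i$ are continuous and nonnegative.

A weak limit of measures supported on at most $N$ points is supported on at most $N$ points. In the case of a mixture, each of the $k$ weighted components is dominated by $\gM^{(n)}$, so all of them converge along a further subsequence. Discard those whose weight tends to zero and normalize the others.
\end{proof}

\begin{lemma}\label{lem:dual}
If the loss is superlinear, an optimal randomizer exists and is tight for some fitting certificate.
\end{lemma}

\begin{proof}
For $m,x\in\R^k$, let $V(m,x)\in[0,\infty]$ be the infimum of $\sum_ip_i\int g_i\,dM_i$ over finite measures that satisfy $M_i\le e^\eps M_j$ and have masses $m_i$ and first moments $x_i$. The function $V$ is convex and positively homogeneous. It is finite near $(\mathbf1,y)$: for large $T$, let $M_i$ put mass $(m_i\pm x_i/T)/2$ at $\pm T$. Lemma~\ref{lem:limit} then gives an optimal randomizer.

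Let $(\alpha,\beta)$ be a subgradient of $V$ at $(\mathbf1,y)$. By homogeneity, $V(m,x)\ge\alpha\cdot m+\beta\cdot x$ everywhere, with equality at $(\mathbf 1,y)$. Put $f_i=p_ig_i-\alpha_i-\beta_iz$. Taking $M_i=e^\eps\delta_z$ for $i\in S$ and $M_i=\delta_z$ otherwise gives $H_S(z)\ge0$. So $f$ is a certificate, and \eqref{eq:gap} shows that every optimal randomizer has zero slack.
\end{proof}

\section{Upper Bounds on Output Labels and Messages}\label{apx:upper}

\upperbounds*

Call an instance \emph{regular} if all $p_i>0$ and all $g_i$ are differentiable, strictly convex and superlinear. In the following three claims the instance is regular, $f$ is the certificate of Lemma~\ref{lem:dual}, and $\gM$ is any optimal randomizer. Its set of output labels is denoted by $Z$.

\begin{claim}\label{clm:windows}
We have $Q>0$ on $\R$. No $f_i$ vanishes at a point of $Z$, and the sets $S(z)$ for $z\in Z$ are distinct, nonempty, proper subsets of $[k]$. Moreover, $|Z|\le2k-1$, and $\gM$ is a mixture of at most $k$ $\RRonBins$ randomizers. Each of these has outputs $z_1<\dots<z_b$ in $Z$ and bins $S(z_1),\dots,S(z_b)$, for some $b\ge2$.
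\end{claim}

\begin{claim}\label{clm:convex}
Each of these $\RRonBins$ randomizers has $b\le\pi e^{\eps/2}/\sqrt2+3/2$.
\end{claim}

\begin{claim}\label{clm:squared}
For the squared loss, each of them has $b^3\le\pi^2(b+c)$. Moreover, some optimal randomizer has at most $2k-2$ output labels.
\end{claim}

We first deduce the theorem from the claims.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The claims give the bounds on regular instances. For $k=2$, note that $[2]$ has only two nonempty proper subsets. For the last assertion of (ii), let $x=(\pi^2e^\eps)^{1/3}>2$ and suppose that $b\ge x+1$. Then $b\ge4$ and $b^3\le(b-1)^3+\pi^2(b-1)$. The latter gives $3b<\pi^2$, a contradiction.

Now take any instance, with $g\ge0$. For $0<\eta<1$, define a regular instance with the same labels by
\[
p_i^\eta=(1-\eta)p_i+\frac\eta k,\qquad g_i^\eta(z)=\frac1{2\eta}\int_{-\eta}^{\eta}g_i(z+t)\,dt+\eta z^2\ \ge\ g_i(z).
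\]
For the squared loss, take $g^\eta=g$ instead. Let $\gG^\eta$ be the objective of this instance, and let $\gM^\eta$ be an optimum with the properties in the claims.

Consider any feasible $\gM$ of finite loss. The mean of an integrable random vector lies in the convex hull of its values. Applying this to the functions $s_i$, $zs_i$ and $\sum_ip_ig_is_i$ under the normalized base measure gives a finitely supported feasible $\gM'$ with the same loss. Since $g^\eta\to g$ pointwise,
\[
(1-\eta)\,\gG(\gM^\eta;\gP)\le\gG^\eta(\gM^\eta)\le\gG^\eta(\gM')\longrightarrow\gG(\gM;\gP)\qquad(\eta\to0).
\]
Thus $\gG(\gM^\eta;\gP)$ tends to the infimum of $\gG$. If $g$ is superlinear, Lemma~\ref{lem:limit} gives an optimal limit that obeys the same bounds.
\end{proof}

\paragraph{Windows and bins.}

\begin{proof}[Proof of Claim~\ref{clm:windows}]
Each $H_S$ is nonnegative and strictly convex, so it has at most one zero. Hence $F$ has finitely many zeros. By \eqref{eq:tight}, $Z$ consists of zeros of $F$, and $z\mapsto S(z)$ is injective on $Z$. Also $|Z|\ge2$, because the labels are distinct.

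If $Q(z_0)=0$, the identity $H_S+H_{[k]\setminus S}=(e^\eps+1)Q$ forces every $H_S$ to vanish at $z_0$. Then $Z=\{z_0\}$, which is impossible. So $Q=H_\emptyset>0$. For $z\in Z$ it follows that $S(z)$ is neither $\emptyset$ nor $[k]$.

Let $m=\mu(\R)$, so that each $M_i-\mu$ has mass $1-m$. Suppose that $f_i(z)=0$ for some $z\in Z$. Both $H_{S(z)}$ and $H_{S(z)\cup\{i\}}$ are then minimized at $z$. So $f_i'(z)=0$, and $f_i>0$ away from $z$. By \eqref{eq:tight}, $M_i-\mu=(1-m)\delta_z$, and hence $1-m\le c\mu(z)$. For $j\in S(z)$, the measure $M_j-\mu$ has mass $c\mu(z)\ge1-m$ at $z$, so it also equals $(1-m)\delta_z$. This gives $M_i=M_j$, contradicting $y_i\ne y_j$.

Therefore $M_i=\mu+c\,\mu|_{W_i}$, where $W_i=\{z\in Z:f_i(z)<0\}$. By convexity, $W_i$ consists of consecutive points of $Z$. Its mass under $\mu$ is $w:=(1-m)/c>0$. Represent the points of $Z$, in order, by half-open \emph{cells} of lengths $\mu(z)$ that tile $[0,m)$. Then $W_i$ becomes a \emph{window} $[t_i,t_i+w)$. Every cell lies in a window, and adjacent cells lie in different sets of windows. So each of the $|Z|+1$ endpoints of cells is an endpoint of a window, and $|Z|\le2k-1$.

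For $u\in[0,w)$, let $Z_u$ be the set of outputs whose cells meet $u+w\mathbb Z$. Each window contains exactly one point of $u+w\mathbb Z$, so the sets $S(z)$ for $z\in Z_u$ partition $[k]$. Let $\gM^u$ be $\RRonBins$ with these bins and outputs. A cell has length at most $w$, so $z\in Z_u$ for a set of $u$ of measure $\mu(z)$. Consequently
\[
\int_0^w(|Z_u|+c)\,M^u_i(z)\,du=s_i(z)\mu(z)=M_i(z),\qquad \int_0^w(|Z_u|+c)\,du=m+cw=1 .
\]
This is the required mixture. The set $Z_u$ changes only at the residues of the $t_i$ modulo $w$, one of which is $0$. So it takes at most $k$ values.
\end{proof}

\paragraph{Counting bins for a convex loss.}
We need an inequality on cross-ratios. For $n\ge2$, put $\omega_m:=\sin(m\pi/n)/\sin(\pi/n)$. These numbers satisfy
\begin{equation}\label{eq:omega}
\omega_0=\omega_n=0,\qquad\omega_m^2=1+\omega_{m-1}\omega_{m+1},\qquad\sum_{m=1}^{n-1}\omega_m=\frac1{2\sin^2(\pi/2n)} .
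\end{equation}

\begin{lemma}\label{lem:cross}
Let $n\ge2$ and $z_1<\dots<z_{n+1}$. For $1\le i<l\le n$, put
$X_{il}=\dfrac{(z_l-z_i)(z_{l+1}-z_{i+1})}{(z_{i+1}-z_i)(z_{l+1}-z_l)}$.
Then $\sum_{i<l}\sqrt{X_{il}}\ge n^3/\pi^2$.
\end{lemma}

\begin{proof}
Put $v_i=(1,z_i)$ for $1\le i\le n$, and extend to all integers by $v_{i+n}=-v_i$. Let $D(i,l)=\det(v_i,v_l)$. This is positive for $0<l-i<n$, zero for $l-i\in\{0,n\}$, and unchanged when both indices are shifted by $n$. Set
\[
X'_{il}=\frac{D(i,l)\,D(i+1,l+1)}{D(i,i+1)\,D(l,l+1)} .
\]
For $1\le i<l<n$ we have $X'_{il}=X_{il}$. For $l=n$, the factor $\frac{z_{n+1}-z_{i+1}}{z_{n+1}-z_n}\ge1$ of $X_{in}$ is replaced by $\frac{z_{i+1}-z_1}{z_n-z_1}\le1$, so $X'_{in}\le X_{in}$.

Let $\rho_m=\prod_{i=1}^n\big(D(i,i+m)/D(i,i+1)\big)^{1/n}$. Since $X'_{l,i+n}=X'_{il}$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
2\sum_{i<l}\sqrt{X_{il}}\ \ge\ \sum_{m=1}^{n-1}\sum_{i=1}^n\sqrt{X'_{i,i+m}}\ \ge\ n\sum_{m=1}^{n-1}\rho_m .
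\end{equation}
For $1\le m\le n-1$, the Pl\"ucker relation reads
\begin{multline*}
D(i,i+m)\,D(i+1,i+m+1)\\
=D(i,i+1)\,D(i+m,i+m+1)+D(i+1,i+m)\,D(i,i+m+1).
\end{multline*}
Take geometric means over $i$. The geometric mean is superadditive on nonnegative vectors, so $\rho_m^2\ge1+\rho_{m-1}\rho_{m+1}$, where $\rho_0=\rho_n=0$. Let $\lambda>0$ be the minimum of $\rho_m/\omega_m$ over $1\le m\le n-1$. At a minimizing $m$, \eqref{eq:omega} gives
\[
\lambda^2\omega_m^2\ \ge\ 1+\lambda^2\omega_{m-1}\omega_{m+1}=1+\lambda^2(\omega_m^2-1).
\]
Hence $\lambda\ge1$. The right side of \eqref{eq:amgm} is therefore at least $n/(2\sin^2(\pi/2n))\ge2n^3/\pi^2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:convex}]
We may assume that $b\ge3$. Let $\psi_j=\sum_{i\in S(z_j)}f_i$. This function is convex. Because the bins partition $[k]$, we have $d_j:=-\psi_j(z_j)>0$ and $\psi_j(z_i)>0$ for $i\ne j$. The equation $F(z_j)=0$ says that
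\begin{equation}\label{eq:balance}
e^\eps d_j=\sum_{i\ne j}\psi_i(z_j).
\end{equation}
Let $j\ge i+2$. Extend the chord of $\psi_i$ over $[z_i,z_{i+1}]$ to the right, and the chord of $\psi_j$ over $[z_{j-1},z_j]$ to the left. By convexity,
\[
\psi_i(z_j)\ge d_i\,\frac{z_j-z_{i+1}}{z_{i+1}-z_i},\qquad
\psi_j(z_i)\ge d_j\,\frac{z_{j-1}-z_i}{z_j-z_{j-1}} .
\]
By AM--GM, $\psi_i(z_j)/d_j+\psi_j(z_i)/d_i\ge2\sqrt{X_{i,j-1}}$. Divide \eqref{eq:balance} by $d_j$, sum over $j$, and drop the positive terms with $|i-j|=1$. Lemma~\ref{lem:cross} with $n=b-1$ gives $be^\eps\ge2(b-1)^3/\pi^2$. The claim follows because $(b-1)^3\ge b\,(b-3/2)^2$.
\end{proof}

\paragraph{The squared loss.}

\begin{proof}[Proof of Claim~\ref{clm:squared}]
We first bound $b$. Here $Q$ is a positive quadratic. After an increasing affine change of variable and a positive scaling of $f$, we may assume that $Q=1+z^2$. Write $z=\tan t$ and $z_j=\tan t_j$, with angles in $(-\pi/2,\pi/2)$. The quadratic $h_j:=H_{S(z_j)}$ has a double zero at $z_j$, so $h_j/Q=A_j\sin^2(t-t_j)$ for some $A_j>0$. The bins partition $[k]$, so $\sum_jh_j=(b+c)Q$. Averaging over $t$ gives $\sum_jA_j=2(b+c)$.

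For $i\ne j$ we have $h_i+h_j-Q=H_{S(z_i)\cup S(z_j)}\ge0$. By continuity and periodicity,
\[
A_i\sin^2(t-t_i)+A_j\sin^2(t-t_j)\ge1\qquad\text{for all real }t .
\]
Set $t_{b+1}=t_1+\pi$, $A_{b+1}=A_1$ and $\delta_j=t_{j+1}-t_j$. Evaluating at the midpoint of $t_j$ and $t_{j+1}$ gives $A_j+A_{j+1}\ge1/\sin^2(\delta_j/2)\ge4/\delta_j^2$. The $\delta_j$ sum to $\pi$, so Jensen's inequality yields
\[
4(b+c)=\sum_{j=1}^b(A_j+A_{j+1})\ \ge\ \sum_{j=1}^b\frac4{\delta_j^2}\ \ge\ \frac{4b^3}{\pi^2}.
\]

To count output labels, return to the original variable and write $f_i(z)=\frac12p_iz^2+q_iz+r_i$. At each $z\in Z$, both $H_{S(z)}$ and its derivative vanish. Hence $\sum_is_i(z)f_i'(z)=0$ and $\sum_is_i(z)\big(2f_i(z)-zf_i'(z)\big)=0$. That is,
\[
\sum_is_i(z)(q_i+p_iz)=0,\qquad\sum_is_i(z)(2r_i+q_iz)=0 .
\]
So every vector $v(z):=(s(z),z\,s(z))\in\R^{2k}$ with $z\in Z$ is orthogonal to $(q,p)$ and to $(2r,q)$. These two vectors are linearly independent. Otherwise $(2r,q)=\tau(q,p)$ for some $\tau$, and then $f_i=\frac12p_i(z+\tau)^2\ge0$ for all $i$, contradicting $S(z)\ne\emptyset$.

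The $v(z)$ thus span a space of dimension at most $2k-2$. Feasibility says that $\sum_z\mu(z)v(z)=(\mathbf1,y)$. By Carath\'eodory's theorem for cones, the same equation holds for some $\mu'\ge0$ supported on at most $2k-2$ points of $Z$. The randomizer $M_i'=s_i\mu'$ is feasible and tight, and hence optimal.
\end{proof}

\section{The Closed Form for the Squared Loss}\label{apx:closed}

\closedform*

\begin{proof}
Conditioned on $j$, and with the label drawn from $\gP$, the lower output has probability $\sin^2\theta_j$. So the output has mean $\bar y$ and variance $\sigma^2$. Only the threshold $j$ distinguishes $y_j$ from $y_{j+1}$. If it has probability $\lambda_j$, the mean outputs for these two labels differ by
\[
\lambda_j\,\frac{c}{e^\eps+1}\,\sigma(\tan\theta_j+\cot\theta_j)=y_{j+1}-y_j .
\]
The bias is therefore the same for all labels, and it averages to zero under $\gP$. Hence the randomizer is unbiased and has the stated loss.

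For optimality, translate and rescale so that $\bar y=0$ and $\sigma=1$. Put
\[
L_0=1+z^2,\qquad L_j=(e^\eps+1)(z\sin\theta_j+\cos\theta_j)^2\quad(0<j<k),\qquad L_k=e^\eps(1+z^2),
\]
and let $f_i=(L_i-L_{i-1})/c$. The coefficient of $z^2$ in $f_i$ is $p_i$, so $f/2$ fits the instance. Also $Q=1+z^2$ and $H_{[k]}=e^\eps Q$ are positive. Write $z=\tan t$ with $|t|<\pi/2$. Then $L_j/Q=(e^\eps+1)\cos^2(t-\theta_j)$ for $0<j<k$, and
\begin{align*}
H_{\{1,\dots,j\}}&=(e^\eps+1)(z\sin\theta_j+\cos\theta_j)^2&&(0<j<k),\\
H_{\{j+1,\dots,k\}}&=(e^\eps+1)(z\cos\theta_j-\sin\theta_j)^2&&(0<j<k),\\
H_{\{i+1,\dots,j\}}&=Q\cdot\big(1+(e^\eps+1)\sin(\theta_j-\theta_i)\sin(2t-\theta_i-\theta_j)\big)&&(0<i<j<k).
\end{align*}
The last expression is positive by hypothesis. So $H_S\ge0$ for every interval $S$ of indices. The only zeros are the $2k-2$ distinct points $-\cot\theta_j$ and $\tan\theta_j$, and each belongs to just one interval.

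Next we check that $S(z)$ is always an interval. Recall that $\sin^2\theta_0=1/(e^\eps+1)$ and $\theta_k=\pi/2-\theta_0$. The formulas for $L_j/Q$ show that $f_i$ is negative for $t\in(l_i,r_i)$ and positive outside $[l_i,r_i]$, where
\[
(l_i,r_i)=\begin{cases}
(\theta_1-\theta_0-\frac\pi2,\ \theta_1+\theta_0-\frac\pi2)&i=1,\\[2pt]
(\frac{\theta_{i-1}+\theta_i}2-\frac\pi2,\ \frac{\theta_{i-1}+\theta_i}2)&1<i<k,\\[2pt]
(\theta_{k-1}-\theta_0,\ \theta_{k-1}+\theta_0)&i=k.
\end{cases}
\]
We have $l_1<\dots<l_{k-1}<0<l_k$ and $r_1<0<r_2<\dots<r_k$. Hence both $\{i:f_i(z)<0\}$ and $\{i:f_i(z)\le0\}$ are intervals, possibly empty. Thus $F\ge0$, with zeros exactly at the $2k-2$ points above. At such a zero both sets have $H_S(z)=0$, so they coincide and no $f_i$ vanishes.

It follows that the stated randomizer is tight, and hence optimal. By \eqref{eq:tight}, any optimal randomizer is determined by its base masses $x_j^-$ at $-\cot\theta_j$ and $x_j^+$ at $\tan\theta_j$. Comparing the masses and the means of $M_j$ and $M_{j+1}$ gives $x_j^-=x_j^+$ and $c\,x_j^+(\tan\theta_j+\cot\theta_j)=y_{j+1}-y_j$. This proves uniqueness.

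Finally, $(e^\eps+1)\sin(\theta_{k-1}-\theta_1)<(e^\eps+1)\cos2\theta_0=c$, which is at most $1$ when $\eps\le\ln2$. For any $\eps$, the difference $\theta_{k-1}-\theta_1$ tends to zero with $p_2+\dots+p_{k-1}$.
\end{proof}

\section{Lower Bounds on Output Labels and Messages}\label{apx:lower}

For general losses it is enough to specify a certificate at finitely many points.

\begin{lemma}\label{lem:nodes}
Let $z_1<\dots<z_N$ be given \emph{nodes}. Let $f_1,\dots,f_k$ be convex on $[z_1,z_N]$ and affine between consecutive nodes. Suppose that at each node $F=0$ and no $f_i$ vanishes, and that consecutive nodes have different sets $S(\cdot)$. Then the $f_i$ extend to superlinear convex functions on $\R$ with $F>0$ away from the nodes.
\end{lemma}

\begin{proof}
Between consecutive nodes each $\phi(f_i)$ is concave. At least one is not affine, because some $f_i$ changes sign. So $F$ is concave, not affine and zero at both ends, and hence positive in between.

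Outside $[z_1,z_N]$, set $f_i(z)=f_i(z^*)+K|z-z^*|+|z-z^*|^2$. Here $z^*$ is the nearest node, and $K$ exceeds the absolute value of every slope. The extension is convex, and $F(z)>F(z^*)=0$.
\end{proof}

\paragraph{Output labels.}

\outputlower*

\begin{proof}
Part (ii) follows from Proposition~\ref{prop:closed}. For (i), let $R=(e^\eps+1)/c>1$ and fix numbers
\[
-R<l_3<\dots<l_{k-1}<z^-_{k-1}<-1,\qquad 1<z_1^+<R<r_3<\dots<r_{k-1}.
\]
When $k=3$, only $z_2^-$ and $z_1^+$ are chosen at this step. For a small $\eta>0$, put
\[
f_1=1+z,\qquad f_k=1-z,\qquad f_i=\eta\,\big(\max\{z/l_i,\ z/r_i\}-1\big)\quad(3\le i\le k-1),
\]
and let $f_*=\phi^{-1}\big(-\sum_{i\ne2}\phi(f_i)\big)$. Each $f_i$ is affine on $(-\infty,0]$ and on $[0,\infty)$, and $\phi^{-1}$ is convex and increasing. So $f_*$ is convex on each of these half-lines.

At $\eta=0$, the sum $\sum_{i\ne2}\phi(f_i)$ equals $\min\{2,\ e^\eps+1-c|z|\}$. So for small $\eta$,
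\begin{equation}\label{eq:vertex}
f_*(0)<f_*(z^-_{k-1})<0,\qquad f_*(0)<f_*(z_1^+)<0,
\end{equation}
and $f_*$ is negative on an interval $(l_2,r_2)$ and positive outside its closure, with $l_2\to-R$ and $r_2\to R$ as $\eta\to0$. Fix a sufficiently small $\eta$. We can then choose the remaining nodes so that
\[
z_1^-<l_2<z_2^-<\dots<l_{k-1}<z^-_{k-1}<-1<0<1<z_1^+<r_2<z_2^+<\dots<r_{k-1}<z^+_{k-1}.
\]
The $2k-1$ nodes are the $z_j^\pm$ and $0$. Put $\kappa_j=1/z_j^+-1/z_j^->0$. Since $z_1^-$ ranges over an open interval, we may assume that $\kappa_1\ne\kappa_{k-1}$.

Let $f_2$ interpolate $f_*$ linearly between the nodes. It is convex on each side of $0$, and it is convex at $0$ by \eqref{eq:vertex}. At each node $F=0$ and no $f_i$ vanishes. The sign patterns are
\[
S(z_j^-)=\{1,\dots,j\},\qquad S(0)=\{2,\dots,k-1\},\qquad S(z_j^+)=\{j+1,\dots,k\}.
\]
Restrict the $f_i$ to $[z_1^-,z_{k-1}^+]$ and extend them by Lemma~\ref{lem:nodes}.

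Now mix, with equal weights, the $k$ $\RRonBins$ randomizers whose output sets are $\{z_j^-,z_j^+\}$ for $1\le j<k$ and $\{z_1^-,0,z_{k-1}^+\}$, with bins given by $S(\cdot)$. The mixture is tight and uses all $2k-1$ nodes. Its means satisfy $y_1<\dots<y_k$. Take these as the labels, with the uniform prior and the loss $g_i=kf_i$. Then the mixture is optimal.

It remains to prove uniqueness. By \eqref{eq:tight}, an optimal randomizer is determined by its base masses at the nodes. Consider two optimal randomizers, and let $x_j^\pm$ and $x_0$ be the differences of their base masses at $z_j^\pm$ and $0$. Comparing the masses and the means for labels $j$ and $j+1$ gives
\[
x_j^--x_j^+=\chi_jx_0,\qquad x_j^-z_j^-=x_j^+z_j^+=:\tau_j,
\]
where $\chi_1=1$, $\chi_{k-1}=-1$, and $\chi_j=0$ otherwise. Hence $\tau_j=-\chi_jx_0/\kappa_j$. The mean for label $1$ gives $(e^\eps+1)\sum_j\tau_j=0$, that is, $x_0(1/\kappa_{k-1}-1/\kappa_1)=0$. So $x_0=0$, and then all $x_j^\pm$ vanish.
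\end{proof}

\paragraph{Messages.}
Call a certificate $(f_1,\dots,f_n)$ \emph{diagonal} if $F$ has exactly $n$ zeros $z_1<\dots<z_n$, and $f_j(z_j)<0<f_i(z_j)$ for all $i\ne j$.

\begin{lemma}\label{lem:diagonal}
Let $f$ be a diagonal certificate, and put $y_i=(cz_i+\sum_jz_j)/(n+c)$. On any instance with these labels that $f$ fits, every optimal randomizer needs $n$ messages.
\end{lemma}

\begin{proof}
By \eqref{eq:tight}, a tight $\eps$-DP randomizer, unbiased or not, has $M_i(z_j)=\mu(z_j)(1+c\,\mathbf1[i=j])$. Each $M_i$ has mass $1$, so $\mu(z_j)=1/(n+c)$ for all $j$. The only tight randomizer is thus randomized response on $z_1,\dots,z_n$. It is unbiased for the given labels, so it is the unique optimum. If it is a mixture of $\eps$-DP randomizers, their slacks are nonnegative and average to zero. Almost every component is then tight, and has $n$ output labels.
\end{proof}

\messagelower*

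\begin{proof}
Every feasible randomizer needs at least two messages, so in (i) and (ii) we may assume that the integer $n$ chosen below is at least $2$. We use the inequality $1/\sin^2x<1/x^2+1$ for $0<x\le\pi/2$.

\smallskip\noindent(i)
Let $n=\big\lfloor\pi\sqrt{(e^\eps-1/2)/2}\big\rfloor$. Since $\frac\pi{\sqrt2}\big(\sqrt{e^\eps}-\sqrt{e^\eps-1/2}\big)<1$, we have $n>\pi e^{\eps/2}/\sqrt2-2$. Also $1/(2\sin^2(\pi/2n))<e^\eps$.

Let $t_j=(j-\frac{n+1}2)\frac\pi n$ and $z_j=\tan t_j$ for $j\in[n]$. For $0<\gamma\le\pi/n$, define
\[
e_i(z)=\cot\gamma\cdot|z\cos t_i-\sin t_i|-(z\sin t_i+\cos t_i).
\]
This function is convex and affine on each side of $z_i$, and
\[
\cos t_j\cdot e_i(z_j)=\frac{\sin(|i-j|\pi/n-\gamma)}{\sin\gamma}.
\]
For $i=j$ this value is $-1$. Let $A(\gamma)$ be the symmetric nonnegative matrix with these values off the diagonal and zeros on it.

At $\gamma=\pi/n$, row $j$ sums to $\sum_{m=1}^{j-2}\omega_m+\sum_{m=1}^{n-j-1}\omega_m$. Since $\omega_m=\omega_{n-m}$, this is at most $\sum_{m=1}^{n-1}\omega_m$, which is less than $e^\eps$ by \eqref{eq:omega}. As $\gamma\to0$, the off-diagonal entries tend to infinity. So for some $\gamma\in(0,\pi/n)$ the spectral radius of $A(\gamma)$ equals $e^\eps$. All off-diagonal entries are then positive, and the Perron--Frobenius theorem gives a positive probability vector $p$ with $A(\gamma)p=e^\eps p$.

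Put $f_i=p_ie_i$ on $[z_1,z_n]$. Then $f_j(z_j)<0<f_i(z_j)$ for $i\ne j$, and $\cos t_j\cdot F(z_j)=(A(\gamma)p)_j-e^\eps p_j=0$. Lemma~\ref{lem:nodes} extends $f$ to a superlinear diagonal certificate. Apply Lemma~\ref{lem:diagonal} with the prior $p$ and the loss $g_i=f_i/p_i$.

\smallskip\noindent(ii)
Quadratics with positive leading coefficients fit the squared loss for some prior and any labels, after a common positive scaling. So it suffices to find a diagonal certificate of this kind. Given quadratics $h_1,\dots,h_n$, we set
\begin{equation}\label{eq:fromh}
Q=\frac1{n+c}\sum_jh_j,\qquad f_j=\frac{h_j-Q}c .
\end{equation}
Then indeed $\sum_jf_j=Q$, and we have $H_{\{j\}}=h_j$ and $H_{\{i,j\}}=h_i+h_j-Q$.

Let $N=\lfloor(\pi^2e^\eps)^{1/3}\rfloor$ and $n=N-1$. Then $n>(\pi^2e^\eps)^{1/3}-2$, and we may assume that $N\ge3$. For $j\in[n]$, let $t_j=j\pi/N-\pi/2$ and
\[
h_j(z)=(z\cos t_j-\sin t_j)^2=(1+z^2)\sin^2(t-t_j),\qquad z=\tan t .
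\]
Put $\tau=2\sin^2(\pi/2N)=1-\cos(\pi/N)$. We have $N/(2\tau)<N^3/\pi^2+N/4<e^\eps+N-2=n+c$. With $t_N=\pi/2$ we also have $\sum_{j=1}^N\sin^2(t-t_j)=N/2$. Hence
\[
0<\frac{Q}{1+z^2}\le\frac N{2(n+c)}<\tau .
\]
If $t$ is at distance at least $\pi/N$ from $t_j$ modulo $\pi$, then $\sin^2(t-t_j)\ge\sin^2(\pi/N)\ge\tau$. There $f_j/(1+z^2)$ is bounded below by a positive constant. This has three consequences. The leading coefficient of $f_j$ is positive, as we see by letting $t\to\pi/2$. We have $f_j(\tan t_i)>0$ for $i\ne j$. And $|S(z)|\le2$ for every $z$.

For $i\ne j$,
\[
\sin^2(t-t_i)+\sin^2(t-t_j)=1-\cos(t_i-t_j)\cos(2t-t_i-t_j)\ge\tau,
\]
so $H_{\{i,j\}}>0$. Thus $F\ge0$, with zeros exactly at the points $\tan t_j$, where $f_j=-Q/c<0$. The certificate is diagonal.

\smallskip\noindent(iii)
Let $\eps\le\ln2$. Proposition~\ref{prop:closed} gives two messages for priors of full support. The limiting argument in the proof of Theorem~\ref{thm:upper} extends this to all priors.

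Let $\eps>\ln2$. Choose $1<\beta<e^\eps/2$ and $a=\sqrt{(e^\eps+2)/(2\beta)}$. Use \eqref{eq:fromh} with
\[
h_1=\beta(z+a)^2,\qquad h_2=(e^\eps+2-2\beta)z^2,\qquad h_3=\beta(z-a)^2 .
\]
Then $Q=1+z^2$, and each $f_j$ has a positive leading coefficient. The functions $H_\emptyset$, $H_{\{1,3\}}$ and $H_{\{1,2,3\}}$ are clearly positive. The functions $H_{\{1,2\}}$ and $H_{\{2,3\}}$ equal $(e^\eps+1-\beta)z^2\pm2\beta az+e^\eps/2$. Their discriminant is $4(e^\eps+1)(\beta-e^\eps/2)<0$, so they are positive too. At the zero of $h_j$ we therefore have $cf_j=-Q<0$ and $cf_i=H_{\{i,j\}}>0$ for $i\neq j$. The certificate is diagonal, so three messages are needed.
\end{proof}

\section{An Instance without an Optimal Randomizer}\label{apx:none}

\nonexistence*

\begin{proof}
Multiply the loss by $3$, so that $p_ig_i(z)=|z-y_i|$. Writing $x_+=\max\{x,0\}$, the functions
\[
f_1=2(-4-z)_++\tfrac{16}3z,\qquad f_2=2(3-z)_+-1,\qquad f_3=2(5-z)_++1-\tfrac83z
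\]
fit the instance. For $z\le-4$ their signs are $(-,+,+)$ and $F=0$. For $z\ge5$ their signs are $(+,-,-)$ and $F=0$. The function $F$ is concave on $[-4,3]$ and on $[3,5]$, and $F(3)=8$, so $F>0$ on $(-4,5)$. Thus $f$ is a certificate. By \eqref{eq:tight}, a tight randomizer has $M_2=M_3$ and cannot be unbiased. So every feasible randomizer has positive slack.

For $0<\eta<1/4$, consider the randomizer whose probabilities under the three labels are
\[
\tfrac{1-\eta}3(2,1,1)\ \text{ at }8-\tfrac{21}{1-\eta},\qquad
\tfrac{1-4\eta}3(1,2,2)+\eta(1,2,1)\ \text{ at }8,\qquad
\eta(1,1,2)\ \text{ at }8+\tfrac2\eta .
\]
It is $(\ln2)$-DP and has means $-4$, $3$ and $5$. Its slack is $\eta\big(H_{\{2\}}(8)+H_{\{3\}}(8+2/\eta)\big)=64\eta/3$, which tends to zero with $\eta$. By \eqref{eq:gap}, the infimum of $\gG$ is not attained.
\end{proof}

\end{document}
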